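# A dimension-free rate for long-step affine scaling on nondegenerate linear programs

Claude

*Autonomous unpublished manuscript*

Barnes proposed a practical version of the affine scaling algorithm in which the largest feasible radius is reduced by a constant $\alpha$. We ask how fast it converges. On every primal nondegenerate problem, for $\alpha\le 1/2$, the objective error after $k$ steps is $O((4-4\alpha)^{-k})$, and the dual error is of the order of its square. The base does not depend on the size of the problem, and no choice of $\alpha$ brings the worst-case ratio down to $1/4$. If the dual is also nondegenerate and the number $N$ of nonbasic variables is large, then from a random start sufficiently near the optimal vertex the relative error is close to $1/(4^k-1)$ for $1\le k=o(N^{1/4})$, with high probability. For a fixed step fraction $\theta$, the worst rate on primal nondegenerate problems lies between $1/4$ and $1/(4\theta)$. The upper bound is exact for almost every $\theta$ at which the logistic map $4\theta y(1-y)$ has only repelling cycles.

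*Key words:* Linear programming, affine scaling, nondegeneracy, rate of convergence, logistic map.

## 1. The algorithm

We study the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

where $A$ is an $m\times n$ matrix of rank $m$. Throughout, we assume that (1.1) has an optimal solution and a strictly positive feasible point, and that the objective is not constant on the feasible set. We also assume *primal nondegeneracy*: $b$ is not a nonnegative combination of fewer than $m$ columns of $A$. The support of a feasible point $x$ then contains a basis, so $A\,\mathrm{diag}(x)^2A^T$ is nonsingular. Dual nondegeneracy is assumed only in Section 4.

For a feasible point $x^k>0$ put

$$D_k=\mathrm{diag}(x^k),\qquad \lambda_k=(AD_k^2A^T)^{-1}AD_k^2c,\qquad s^k=c-A^T\lambda_k,\qquad u^k=D_ks^k .$$

Then $AD_k^2s^k=0$ and $c^TD_k^2s^k=\|u^k\|^2>0$. Some component of $u^k$ is positive, since otherwise the objective would be unbounded along $-D_k^2s^k$.

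**Algorithm.** Start from a feasible $x^0>0$. At step $k$ choose $0<\theta_k<1$ and set

$$x_i^{k+1}=x_i^k\left(1-\theta_k\frac{u_i^k}{\max_j u_j^k}\right),\qquad i=1,\dots,n. \tag{1.2}$$

The step covers the fraction $\theta_k$ of the distance to the boundary. In the notation of Barnes [1], its radius is $R=\theta_k\|u^k\|/\max_ju_j^k$. His practical rule subtracts a constant $0<\alpha<1$ from the largest feasible radius, which amounts to

$$\theta_k=1-\alpha\,\frac{\max_ju^k_j}{\|u^k\|}\ \ge\ 1-\alpha . \tag{1.3}$$

He used $\alpha=1/10$. Vanderbei, Meketon and Freedman [14] take a fixed fraction $\theta_k=\theta$ instead.

For a fixed radius $R<1$ and nondegenerate data, Barnes bounds the error ratio of successive steps by a quantity tending to $1-R/\sqrt{n-m}$. This bound deteriorates as the problem grows. For (1.3) he gives no rate, and remarks that the nonbasic variables approach zero "very fast". Our purpose is to determine how fast.

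The following preliminary result is essentially known [1, 10, 13]. We prove it in the form we need.

**Theorem 1.1.** *If $\inf_k\theta_k>0$, then $x^k$ converges to an optimal solution $x^*$ and $\lambda_k$ converges to an optimal dual solution $\lambda^*$. With $\Delta_k=c^Tx^k-c^Tx^*$,*

$$\|x^k-x^*\|=O(\Delta_k),\qquad \|\lambda_k-\lambda^*\|=O(\Delta_k^2). \tag{1.4}$$

**Proof.** By Schwarz's inequality, $h=D_k^2s^k/\|u^k\|^2$ minimizes $\|D_k^{-1}h\|$ subject to $Ah=0$, $c^Th=1$. Write $h$ as a sum of null vectors of $A$ of minimal support whose signs conform to those of $h$ [9]. Each summand $g$ has $c^Tg>0$, for otherwise $(h-g)/c^T(h-g)$ would have a smaller scaled norm. There are finitely many such $g$ up to scaling. Hence $\|h\|\le H$ for a constant $H=H(A,c)$, and

$$\|x^{k+1}-x^k\|\le H(c^Tx^k-c^Tx^{k+1}).$$

The objective is bounded below, so $x^k$ converges to some $x^*$, and the first estimate in (1.4) holds.

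By nondegeneracy, $\lambda_k$ and $s^k$ have limits $\lambda^*$ and $s^*$. Step $k$ lowers the objective by at least $\theta_k\|u^k\|$, so $u^k\to0$ and $x_i^*s_i^*=0$ for all $i$. If $s_i^*<0$, then $x_i^k$ eventually increases by (1.2), contradicting $x_i^*=0$. Thus $s^*\ge0$, both limits are optimal, and $\Delta_k=\sum_js_j^*x_j^k$. Finally,

$$\lambda_k-\lambda^*=(AD_k^2A^T)^{-1}AD_k^2s^*, \tag{1.5}$$

and every nonzero component of $D_k^2s^*$ is at most $\Delta_k^2/s_j^*$. This gives the second estimate. ∎

## 2. The rate of convergence

Define the decreasing function

$$\varphi(\theta)=\max_{0\le z\le1}z(1-\theta z)=\begin{cases}1-\theta,&\theta\le1/2,\\ 1/(4\theta),&\theta\ge1/2.\end{cases}$$

**Theorem 2.1.** *Let (1.1) be primal nondegenerate and let $\inf_k\theta_k>0$. There is a $k_0$ such that*

$$\Delta_{k+l}\le 2(n-m)\,\Delta_k\prod_{i=k}^{k+l-1}\varphi(\theta_i)\qquad(k\ge k_0,\ l\ge 0). \tag{2.1}$$

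*In particular, rule (1.3) with $\alpha\le1/2$ gives*

$$\Delta_k=O\big((4-4\alpha)^{-k}\big),\qquad \|\lambda_k-\lambda^*\|=O\big((4-4\alpha)^{-2k}\big).$$

*The index $k_0$ and the implied constants depend on the problem and on the run.*

**Proof.** Let $J=\{j:s_j^*>0\}$. Since $x^*$ has at least $m$ positive components, $|J|\le n-m$. Put

$$\xi_j^k=s_j^*x_j^k,\qquad M_k=\max_{j\in J}\xi_j^k .$$

Then $M_k\le\Delta_k\le(n-m)M_k$. By (1.4),

$$u_j^k=\xi_j^k\big(1+O(\Delta_k^2)\big)\ \ (j\in J),\qquad u_i^k=O(\Delta_k^2)\ \ (i\notin J). \tag{2.2}$$

For large $k$ the largest component of $u^k$ therefore has its index in $J$, and (1.2) becomes

$$\xi_j^{k+1}=\xi_j^k\Big(1-\theta_k\frac{\xi_j^k}{M_k}+O(\Delta_k^2)\Big),\qquad j\in J. \tag{2.3}$$

Take the maximum over $j$. Since $\varphi\ge1/4$,

$$M_{k+1}\le M_k\,\varphi(\theta_k)\big(1+O(\Delta_k^2)\big).$$

As $\sup_k\varphi(\theta_k)<1$, the numbers $M_k$ and $\Delta_k$ tend to zero geometrically. The product of the factors $1+O(\Delta_k^2)$ from some $k_0$ onward is then at most 2, which proves (2.1). The last assertion follows from (1.3) and (1.4). ∎

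For $\alpha=1/10$ the base is $5/18$. In the final phase, the size of the problem thus adds $O(\log(n-m))$ steps, where the bound of [1] multiplies their number by $\sqrt{n-m}$.

The error term in (2.3) vanishes for the problem

$$\text{minimize } x_1+\dots+x_N\quad\text{subject to } x_{N+1}=1,\ x\ge0, \tag{2.4}$$

which is both primal and dual nondegenerate. We ignore its constant last variable. On (2.4), both step rules commute with permutations of the variables and with multiplication by a positive scalar.

Let $f_r(y)=ry(1-y)$ be the logistic map. Suppose that $f_r$ permutes the components of a vector $y\in(0,1)^N$ whose largest component is $\theta$. A step of fraction $\theta$ takes $y$ to the vector with components $f_r(y_j)/r$, which is a permutation of $y/r$. Hence, if the rule selects the fraction $\theta$ at $y$, then

$$\Delta_k=r^{-k}\Delta_0\qquad\text{for the run starting at }y. \tag{2.5}$$

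## 3. The worst case

The *worst rate* of a step rule is the supremum of $\limsup_k\Delta_k^{1/k}$ over all starting points and all problems, of any size, that satisfy the assumptions of Section 1.

**Theorem 3.1.** *For every $0<\alpha<1$, the worst rate of rule (1.3) is greater than $1/4$ and at most $\varphi(1-\alpha)$.*

**Proof.** The upper bound is Theorem 2.1. For the lower bound we construct a vector satisfying (2.5) with $r<4$.

Let $L_r(y)=\frac12(1-\sqrt{1-4y/r})$ be the smaller preimage of $y$ under $f_r$. For $3.9\le r\le4$ it maps $[0,0.6]$ into itself, with derivative less than $1/2$. Its iterates and their derivatives in $r$ therefore tend to zero uniformly. For a large integer $p$ and $0.4\le w\le0.6$, the function

$$F(w,r)=rw(1-w)+L_r^{p-1}(w)-1$$

is thus strictly increasing in $r$ and negative at $r=3.9$. Writing $w=\sin^2\chi$, we have

$$F(w,4)=\sin^2(2^{1-p}\chi)-\cos^22\chi .$$

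This vanishes at $\chi_\pm=2^{p-2}\pi/(2^p\pm1)$ and is positive between these values. On the corresponding interval of $w$, the equation $F=0$ defines a continuous function $r(w)$. It equals 4 at both endpoints and is less than 4 inside.

Put $\theta=rw(1-w)=1-L_r^{p-1}(w)$. Since $f_r(\theta)=f_r(1-\theta)$, the numbers

$$w,\ \theta,\ L_r^{p-2}(w),\ \dots,\ L_r(w)$$

form a cycle of $f_r$ with largest point $\theta$. Let $\sigma\le p$ be the sum of their squares. Form $y$ from these $p$ numbers and $\ell$ copies of the fixed point $1-1/r<\theta$. Rule (1.3) selects the fraction $\theta$ at $y$ exactly when

$$\alpha^2\Big(\frac{\theta}{1-\theta}\Big)^2-\sigma-\ell\Big(1-\frac1r\Big)^2=0. \tag{3.1}$$

At the two endpoints the left side equals

$$\alpha^2\cot^4\frac{\pi}{2(2^p\pm1)}-\sigma_\pm-\frac{9\ell}{16}.$$

The two cotangent terms are of order $2^{4p}$ and differ by an amount of order $2^{3p}$, while $0\le\sigma_\pm\le p$. For large $p$, some positive integer $\ell$ therefore gives the two expressions opposite signs. Then (3.1) holds at an interior point, where $r<4$. ∎

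For Barnes's value $\alpha=1/10$, the worst rate is thus in $(1/4,\,5/18]$, and little can be gained by reducing $\alpha$.

We turn to a fixed fraction $\theta$ and denote its worst rate by $\rho(\theta)$. Let $\mathcal C$ be the Borel set of $r\le4$ for which every cycle of $f_r$ in $[0,1]$ is repelling. We use two classical results.

- If $r\in\mathcal C$, the points of $[0,1]$ whose orbits avoid a given neighborhood of $1/2$ form a set of Lebesgue measure zero [4, Chapter III].
- The set $\mathcal C$ has positive measure, and has one-sided density 1 at $r=4$ ([7]; see also [4, Chapter V]).

**Theorem 3.2.** *For a fixed step fraction $0<\theta<1$ the following hold.*

(a) *$1/4\le\rho(\theta)\le1/(4\theta)$.*

(b) *$\rho(\theta)=1/(4\theta)$ if $1/2$ is periodic under $f_{4\theta}$, and also for almost every $\theta$ with $4\theta\in\mathcal C$. Thus equality holds on a set having density 1 at $\theta=1$.*

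(c) *If $1/2$ is periodic under $f_{4\theta_*}$, then $\rho(\theta)<1/(4\theta)$ for all $\theta\ne\theta_*$ sufficiently near $\theta_*$.*

**Proof.** The upper bound in (a) follows from Theorem 2.1. The lower bounds rest on the following observation:

$$\text{if } r>4\theta \text{ and } f_r^p(\theta)>\theta\text{ for some }p,\text{ then }\rho(\theta)\ge1/r. \tag{3.2}$$

Indeed, $\max_{1\le i\le p}f_t^i(\theta)$ is continuous in $t$. It is at most $\theta$ when $t=4\theta$ and exceeds $\theta$ when $t=r$. At some $t\in[4\theta,r)$ it equals $\theta$. Then $\theta$ is the largest point of a cycle of $f_t$, and (2.5) applies.

(a) Suppose $\rho(\theta)<1/4$. By (3.2), the orbit of $\theta$ stays in $[0,\theta]$ for all $r$ in some interval $(4,4+\varepsilon)$. It never meets $1/2$, so its itinerary, the sequence of sides of $1/2$ that it visits, is independent of $r$ there.

For $r>4$ a unique point has a given itinerary and an orbit in $[0,1]$, and this point is real analytic in $r$. To see this, take a complex disk centered at $1/2$ with radius slightly less than $(r-2)/4$. Both inverse branches of $f_r$ map it into a compact subset of itself, and they continue to do so for nearby complex parameters. By the Schwarz lemma their compositions converge uniformly, so the limit is analytic in the parameter.

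The point in question consequently equals $\theta$ for all $r>4$. This is impossible, since $f_r(\theta)>1$ for large $r$.

(b) If $1/2$ is periodic under $f_{4\theta}$, its cycle has largest point $\theta$, and (2.5) applies with $r=4\theta$. For the second assertion consider

$$E=\{(r,\theta): r\in\mathcal C,\ 0<\theta<r/4,\ f_r^i(\theta)\le\theta\text{ for all }i\}.$$

Fix $r\in\mathcal C$. If $(r,\theta)\in E$ and $\theta\le r/4-1/q$, the orbit of $\theta$ avoids the neighborhood $\{y:f_r(y)>r/4-1/q\}$ of $1/2$. For each positive integer $q$ these $\theta$ form a null set. By Fubini's theorem, for almost every $\theta$ the set $\{r:(r,\theta)\in E\}$ is null.

If in addition $4\theta$ is a density point of $\mathcal C$, there are values $r>4\theta$ arbitrarily near $4\theta$ that satisfy the hypothesis of (3.2). Almost every point of $\mathcal C$ is a density point, so (b) follows.

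(c) Consider any problem and any run. For $j\in J$ put $y_j^k=\theta\xi_j^k/M_k$, and let

$$d_k=\min_{j\in J}|y_j^k-\tfrac12|,\qquad r_k=\frac{4\theta}{1-4d_k^2}.$$

By (2.3), as $k\to\infty$,

$$M_{k+1}/M_k=1/r_k+o(1),\qquad y_j^{k+1}=f_{r_k}(y_j^k)+o(1). \tag{3.3}$$

Let $p$ be the least period of $1/2$ under $f_{4\theta_*}$. Write $f=f_{4\theta}$ and $e=|f^p(\frac12)-\frac12|$. Since $f^p(\frac12)$ is a nonconstant polynomial in $\theta$, the number $e$ is small and positive for $\theta\neq\theta_*$ near $\theta_*$.

Call $k$ *good* if $d_k,\dots,d_{k+p-1}\le2e$. If $k$ is good and $|y_j^k-\frac12|\le2e$, then (3.3) gives

$$|y_j^{k+i}-f^i(\tfrac12)|\le Ce^2+o(1),\qquad1\le i\le p,$$

with $C$ depending only on $p$. Take $\theta$ so near $\theta_*$ that $Ce^2\le e/2$ and $|f^i(\frac12)-\frac12|>4e$ for $0<i<p$. For large $k$ we obtain

$$e/4\le|y_j^{k+p}-\tfrac12|\le2e,\qquad |y_j^{k+i}-\tfrac12|>2e\quad(0<i<p). \tag{3.4}$$

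Suppose some sufficiently large $k$ is good. Applying (3.4) to an index that attains $d_k$ shows that $k+1$ is good, and hence that all later indices are good. By (3.4) again, a variable that comes within $2e$ of $1/2$ remains at distance at least $e/4$ from then on. There are finitely many variables, so eventually $d_k\ge e/4$.

If instead no large $k$ is good, every late block of $p$ steps contains one with $d_k>2e$. In both cases (3.3) yields

$$\limsup_k\Delta_k^{1/k}\le\frac{(1-e^2/4)^{1/p}}{4\theta}.$$

The right side does not depend on the problem or the run. ∎

## 4. A random starting point

The preceding examples are special orbits. We now show that $1/4$ is also the typical ratio for rule (1.3) near the solution of a large problem.

Suppose that the dual of (1.1) is nondegenerate as well, so that $s^*$ has $N=n-m$ positive components. Then $J$ is the set of nonbasic indices at the unique optimal vertex. Let $U_j$, $j\in J$, be independent and uniform on $(0,1)$. For small $\varepsilon>0$ define a starting point by

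$$x_j^0=\varepsilon U_j/s_j^*\quad(j\in J),\qquad Ax^0=b. \tag{4.1}$$

**Theorem 4.1.** *Fix $0<\alpha<1$ and integers $K=K(N)=o(N^{1/4})$. There are numbers $\gamma_N\to0$ with the following property. Let (1.1) be primal and dual nondegenerate with $n-m=N$, and let $\varepsilon$ be sufficiently small, depending on the problem. With probability at least $1-\gamma_N$, the run of rule (1.3) from (4.1) satisfies*

$$\Big|(4^k-1)\frac{\Delta_k}{\Delta_0}-1\Big|\le\gamma_N,\qquad1\le k\le K. \tag{4.2}$$

**Proof.** By (1.5), the estimates (2.2) hold uniformly at feasible points near $x^*$. The step map for (2.4) is continuous on the positive orthant. Hence, as $\varepsilon\to0$, each $\xi^k/\varepsilon$ converges to the $k$th iterate for (2.4) started at $U$. It suffices to treat that problem.

The variables interact only through one scalar per step. We first prescribe these scalars, obtain estimates that hold for all choices at once, and then insert the actual values.

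Put $T=f_4$ and $\eta=3\alpha/\sqrt N$, so that $K\sqrt\eta\to0$. For $\kappa\in[1-\eta,1]^K$ define functions of $v\in[0,1]$ by

$$Z_0(v)=v,\qquad Z_{k+1}(v)=T(\kappa_kZ_k(v)).$$

We claim that, for uniformly distributed $v$ and large $N$,

$$\mathbb E Z_k=\frac{4^k}{2(4^k-1)}+O(K\sqrt\eta),\qquad \Pr\Big(Z_k\ge1-\frac\eta6\Big)\ge c_0\sqrt\eta, \tag{4.3}$$

uniformly in $\kappa$ and $1\le k\le K$, where $c_0>0$ is an absolute constant.

All densities will be taken with respect to the arcsine measure $d\mu=dy/(\pi\sqrt{y(1-y)})$. The substitution $y=\sin^2\chi$ makes $\mu$ uniform on $[0,\pi/2]$ and turns $T$ into the tent map [12]. If $Z$ has density $G$, then $T(Z)$ has density

$$\tfrac12\big(G(y_+(z))+G(y_-(z))\big),\qquad y_\pm(z)=\tfrac12(1\pm\sqrt{1-z}), \tag{4.4}$$

and for $0<t\le1$ the variable $tZ$ has density

$$G(y/t)\sqrt{\frac{1-y}{t-y}}\ \ge\ G(y/t),\qquad0<y<t. \tag{4.5}$$

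Let $g_k$ be the density of $T^k(v)$. We have $g_0=\pi\sqrt{y(1-y)}=\frac\pi2\sin2\chi$. By (4.4), all $g_k$ are uniformly bounded and uniformly Lipschitz in $\chi$, so $|g_k(y)-g_k(y')|=O(\sqrt{|y-y'|})$. Also $\mu([1-\eta,1])\le\sqrt\eta$.

By (4.5), multiplication by $\kappa_k$ therefore changes the law of $T^k(v)$ by $O(\sqrt\eta)$ in total variation. Applying a map cannot increase this distance, so the laws of $Z_k$ and $T^k(v)$ differ by $O(k\sqrt\eta)$. The first part of (4.3) now follows from

$$\mathbb E\,T^k(v)=\int_0^{\pi/2}\sin^2(2^k\chi)\sin2\chi\,d\chi=\frac{4^k}{2(4^k-1)}.$$

For the second part, start from $z_k=z\in[1/2,1)$ and move backward by $z_l=y_\pm(z_{l+1})/\kappa_l$, with independent fair signs. Stop if some $z_l\ge1$. By (4.4) and (4.5), the density of $Z_k$ at $z$ is at least the expectation of $g_0(z_0)$, where stopped paths contribute zero.

Since $y_-(z)\ge z/4$ and $y_+=1-y_-$, stopping at $z_l$ requires $z_{l+1}\le4\eta$. A plus sign gives a value at least $1/2$, and a minus sign divides the value by at most 4. Stopping thus requires $\ell$ consecutive minus signs with $4^{-\ell}\le8\eta$, which has probability at most $K\sqrt{8\eta}$.

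On an unstopped path we have $z_1\ge1/2$ if $k=1$, or if the sign producing $z_1$ is plus. For large $N$ this gives $0.14\le z_0\le0.87$, and so $g_0(z_0)\ge1$. The density of $Z_k$ on $[1/2,1)$ is therefore at least $1/2-K\sqrt{8\eta}\ge1/4$. This proves (4.3).

Next, place a grid of mesh $4^{-K}/N$ in $[1-\eta,1]^K$. It has $\exp(o(\sqrt N))$ points. Since $|T'|\le4$, replacing $\kappa$ by a nearest grid point changes every $Z_k(v)$ by at most $2/N$.

Fix a grid point and $1\le k\le K$. By Hoeffding's inequality, the mean of the $N$ numbers $Z_k(U_j)$ differs from $\mathbb EZ_k$ by more than $N^{-1/4}$ with probability at most $2e^{-2\sqrt N}$. By (4.3), all these numbers are below $1-\eta/6$ with probability at most $e^{-c_0N\sqrt\eta}$, and $N\sqrt\eta$ is of order $N^{3/4}$.

Sum these probabilities over $k$ and the grid. With probability tending to 1, simultaneously for all $\kappa$ and $0\le k\le K$,

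$$\max_jZ_k(U_j)\ge1-\frac\eta3,\qquad\frac1N\sum_jZ_k(U_j)=\mathbb EZ_k+o(1)\ge\frac13. \tag{4.6}$$

The case $k=0$ is immediate, since it does not involve $\kappa$ and $N\eta\to\infty$.

On this event we show by induction that the actual iterates have the form $x_j^k=S_kZ_k(U_j)$, with $S_0=1$ and $\kappa_0,\dots,\kappa_{k-1}\in[1-\eta,1]$. Assume this for $k$. By (4.6), the ratio $\|x^k\|/\max_jx_j^k$ lies between $\sqrt N/3$ and $\sqrt N$. Rule (1.3) gives $1-\eta\le\theta_k\le1-\eta/3$. Hence

$$\kappa_k=\frac{\theta_k}{\max_jZ_k(U_j)}\in[1-\eta,1],$$

and

$$x_j^{k+1}=S_kZ_k(U_j)\big(1-\kappa_kZ_k(U_j)\big)=\frac{S_k}{4\kappa_k}Z_{k+1}(U_j).$$

This completes the induction and shows that $S_k=4^{-k}(1+O(K\eta))$. Summing over $j$ and using (4.3), (4.6) and $\mathbb EZ_0=1/2$, we obtain (4.2). ∎

These results concern the final phase of the algorithm and do not bound the number of steps needed to reach it. We have not determined the exact worst rate within the interval of Theorem 3.1, or the behavior of a random run beyond the range of Theorem 4.1.

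## 5. Acknowledgments

The affine scaling algorithm is due to Dikin [5], whose proof under primal nondegeneracy is presented in [13]. Tseng and Luo [10] proved that the iterates converge for the step rules of [1] and [14], with a bound on the ratio of the form $1-\beta/\sqrt n$, where $0<\beta\le1$ depends on the step size. The first part of the proof of Theorem 1.1 follows their approach.

Tsuchiya and Muramatsu [11] obtained the exact ratio $1-\theta$ for $\theta\le2/3$, without any nondegeneracy assumption. In that range their result is at least as sharp as our bound on the rate. We know of no earlier dimension-free rate for $\theta>2/3$ or for rule (1.3). Some assumption is needed for long steps, since Mascarenhas [8] gave a degenerate problem on which they converge to a nonoptimal point.

Hall and Vanderbei [6] found oscillation for $\theta>2/3$, and Castillo and Barnes [3] found chaos. Bruin, Fokkink, Gu and Roos [2] studied the normalized recursion (2.3), with fixed $\theta$ and no error term, as a model of primal-dual affine scaling. The connection with the logistic family, and the use of a periodic critical point to produce cycles, should be credited to them. The contributions of the present paper are the rate bound of Theorem 2.1, its sharpness and failure of sharpness in Section 3, and the law (4.2).
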